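# Filter-Pruned Strong Lottery Tickets Have a Sharp Width Threshold with a Sublinear Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Cunha, d'Amore and Natale proved a structured Strong Lottery Ticket Hypothesis (SLTH) for convolutional networks by solving a subset-sum problem for *normally-scaled normal* vectors. They used $O(d^4\log(d/\varepsilon))$ vectors to reach error $\varepsilon$ in dimension $d$, and conjectured that the right dependence on $d$ is almost linear. We determine the number of vectors needed for their target class, the unit $\ell_1$-ball. As $d\to\infty$ and $\varepsilon\to0$, it is
$$(1+o(1))\min\Big\{\frac{16\pi}{9}\,\frac{\ln^2(2+d\varepsilon^2)}{\varepsilon^4},\ \ d\log_2\frac{\sqrt d}{\varepsilon}\Big\}.$$
The conjectured order is therefore right for errors below about $d^{-1/4}$. Above that point it can be exponentially too large, because of a phase that ordinary Gaussian vectors do not have. A one-pass rule is optimal in this phase. In general, one-pass rules need $\tilde\Theta(\min\{\varepsilon^{-4},d^{3/2}/\varepsilon\})$ vectors. As a consequence, we find the width that their pruning scheme needs for a convolutional layer, in all parameters, up to a squared logarithm.

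## 1 Introduction

The SLTH asserts that a sufficiently large random network can imitate any given smaller network after pruning, with no training. Pruning saves the most computation when it deletes whole filters or blocks. A single decision then affects many weights, so it is natural to ask how much extra width this costs.

Da Cunha, d'Amore and Natale (2023) showed that the cost is at most polynomial for convolutional neural networks (CNNs). In their construction, each retained filter contributes a Gaussian vector multiplied by an independent Gaussian scalar. They call such a product a normally-scaled normal (NSN) vector, and prove the following result on the Random Subset-Sum Problem (RSSP).

**Theorem 1.1** (da Cunha et al., 2023). *There are constants $C,\delta_0>0$ with the following property. Let $\varepsilon<1/4$, $n\ge Cd^4\log(d/\varepsilon)$, $k=n/(6\sqrt d)$ and $\|z\|_1\le\sqrt k$. With probability at least $\delta_0$, some $k$ out of $n$ independent NSN vectors in $\mathbb R^d$ sum to within $\varepsilon$ of $z$ in the maximum norm.*

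They conjecture that an almost-linear dependence on $d$ is the right one. For targets in a cube, counting subsets gives a linear lower bound. Their target kernels, however, lie in the unit $\ell_1$-ball. This ball has an $\varepsilon$-net of size $(3d)^{1/\varepsilon}$, so counting cannot give more than order $\ln(3d)/\varepsilon$.

We show that the answer comes from two competing mechanisms. One can *average* vectors with very small scalars, so that their sum points towards the target and carries little noise. Alternatively, one can search exponentially many subsets for one whose noise *cancels*. Our main lower bound says that no subset improves on the better of the two, even by a constant factor.

### Contributions

- We find the threshold for NSN subset sums, including its leading constant (Theorem 3.3). For a small fixed error, its order is $\ln^2d$.
- We find the threshold for one-pass rules up to logarithmic factors (Theorem 3.5). It separates from the existence threshold at the phase transition.
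- We give nearly matching width bounds for the pruning scheme of da Cunha et al. (Theorem 3.1).

## 2 Related Work

### 2.1 SLTH

Malach et al. (2020) gave the first proof of the SLTH. Pensia et al. (2020) obtained logarithmic overparameterization and a lower bound by counting. Convolutional versions are due to da Cunha, Natale and Viennot (2022) and Burkholz (2022). These constructions prune individual weights.

### 2.2 Structured pruning

Our setting and the reduction from networks to subset sums come from da Cunha et al. (2023). Malach et al. (2020) relate neuron pruning to random features. Ferré et al. (2026) prove width lower bounds of order $1/\varepsilon$ for neuron pruning with one hidden layer. Their obstruction is the position of the ReLU breakpoints, which the block mask used here removes.

### 2.3 RSSP

Lueker (1998) settled the one-dimensional problem. Borst et al. (2023) and Becchetti et al. (2022) gave polynomial bounds for vectors with independent coordinates. Turner et al. (2020) showed that the smallest signed sum of $n\gg d$ Gaussian vectors has maximum norm of order $\sqrt n\,2^{-n/d}$. Their result, like a first-moment calculation of Becchetti et al., points to the second term of our threshold. The main new content here is the first term and the optimality of the minimum.

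Our averaging rule is based on the greedy ratio rule for knapsack (Dantzig, 1957). The appendix combines Lueker's idea of tracking the covered set with a conductance bound of Andrieu et al. (2024). Lower bounds for online algorithms in related discrepancy problems appear in Gamarnik et al. (2023) and Kızıldağ and Li (2026).

## 3 Preliminaries and contribution

Norms of tensors are taken entrywise, $*$ is convolution with zero padding, and $t_+=\max\{t,0\}$. The letters $C$ and $c$, without subscripts, denote positive absolute constants that may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

A *target* is a bias-free ReLU CNN on $[-1,1]^{D\times D\times c_0}$ with $\ell$ layers. Its kernel $K^{(i)}$ has shape $\sqrt{d_i}\times\sqrt{d_i}\times c_{i-1}\times c_i$ and satisfies $\|K^{(i)}\|_1\le1$.

The *random CNN* replaces $K^{(i)}$ by two kernels with a ReLU between them. Their shapes are $1\times1\times c_{i-1}\times2n_ic_{i-1}$ and $\sqrt{d_i}\times\sqrt{d_i}\times2n_ic_{i-1}\times c_i$. All entries are independent standard normals.

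A *blocked subnetwork* is obtained by the scheme of da Cunha et al. First, the filters of each $1\times1$ layer are split into consecutive blocks of size $2n_i$, and block $t$ is masked to read only channel $t$. Then any set of filters in these layers is removed. The *error* of a subnetwork is its largest maximum-norm distance from the target over all inputs.

**Theorem 3.1** (Width of blocked subnetworks). *Let $0<\varepsilon\le1/4$ and $\Lambda_i=\ln(d_ic_{i-1}c_i\ell/\varepsilon)$.*

*(a) Suppose that, for every $i$,*
$$n_i\ge C\min\big\{d_ic_i\Lambda_i,\ \ c_{i-1}(d_i\ell/\varepsilon)^4\Lambda_i^2\big\}.$$
*Then, with probability at least $1-\varepsilon$, every target has a blocked subnetwork with error at most $\varepsilon$.*

*(b) Let $\ell=1$, $D\ge\sqrt{d_1}$, $d_1c_1\ge2$ and $\varepsilon\le c$. Suppose that*
$$n_1\le c\min\big\{d_1c_1\Lambda_1,\ \ c_0(d_1/\varepsilon)^4\big\}.$$
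*Then there is a fixed target for which, with probability at least $0.9$, every blocked subnetwork has error above $\varepsilon$.*

Both parts rest on an analysis of the following vectors.

**Definition 3.2** (NSN vectors). Let $X_i=a_ig_i$ for $i\in[n]$, where $g_i\sim\mathcal N(0,I_d)$, $a_i$ is the absolute value of a standard normal, and all these variables are independent. For $S\subseteq[n]$, write
$$X(S)=\sum_{i\in S}X_i,\qquad V(S)=\sum_{i\in S}a_i^2 .$$
We say that $S$ *$\varepsilon$-approximates* $z$ if $\|z-X(S)\|_\infty\le\varepsilon$.

Taking absolute values does not change the NSN law. Given the scalars, a fixed set $S$ has $X(S)\sim\mathcal N(0,V(S)I_d)$, so we call $V(S)$ its *variance*.

**Theorem 3.3** (Sharp threshold). *Let $d\to\infty$ and $\varepsilon=\varepsilon(d)\to0$, and fix $\delta\in(0,1)$. Put*
$$L=\ln(2+d\varepsilon^2),\qquad n_{\rm a}=\frac{16\pi}{9}\frac{L^2}{\varepsilon^4},\qquad n_{\rm c}=d\log_2\frac{\sqrt d}{\varepsilon},\qquad n^*=\min\{n_{\rm a},n_{\rm c}\}.$$

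*(a) If $n\le(1-\delta)n^*$, then w.h.p. no subset $\varepsilon$-approximates the first basis vector $e_1$.*

*(b) If $n\ge(1+\delta)n^*$, then w.h.p. every $z$ with $\|z\|_1\le1$ is $\varepsilon$-approximated by some subset.*

The two terms cross at $\varepsilon\asymp(\ln d/d)^{1/4}$, where $n^*\sim\frac34d\log_2d$. When $n^*=n_{\rm a}$, the subsets in (b) are found in $O(nd)$ arithmetic operations by a rule of the following kind.

**Definition 3.4** (One-pass rule). A one-pass rule knows the target and all scalars $a_i$. It inspects the $g_i$ one at a time, in an order it may choose adaptively. It must keep or discard each vector permanently before inspecting the next. It may use randomness and unlimited computation.

**Theorem 3.5** (One-pass threshold). *Let $d\ge7$ and $0<\varepsilon\le1/4$.*

*(a) Every one-pass rule $\varepsilon$-approximates $e_1$ with probability at most $Cn(\varepsilon^4+\varepsilon d^{-3/2})$.*

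*(b) If $n\ge C\min\{\varepsilon^{-4}\ln^2d,\ \varepsilon^{-1}d^{3/2}\sqrt{\ln d}\}$, then some one-pass rule $\varepsilon$-approximates any given $z$ with $\|z\|_2\le1$ with probability at least $0.9$.*

### 3.1 Comparison with earlier bounds

- **Networks.** Da Cunha et al. require $n_i\ge Cd_i^5c_i^5\Lambda_i^2$ and give no lower bound. For one layer, our two bounds differ by at most $O(\Lambda_1^2)$. When $\ell=d_1=c_0=1$, the network problem consists of two instances of Theorem 3.3, each with $(1+o(1))n_1$ vectors in dimension $c_1$ (see (5) below). Its width threshold is then $(1+o(1))n^*$.

- **Subset size.** The conjecture requires dropping the restriction $k=n/(6\sqrt d)$. Integrating the conclusion of Theorem 1.1 over $z$ gives
$$(6e\sqrt d)^k(2\varepsilon)^d\ge\tbinom nk(2\varepsilon)^d\ge\delta_0(2\sqrt k)^d/d!.$$
At $\varepsilon=d^{-2}$ this forces $n\ge(12-o(1))d^{3/2}$.

- **Gaussian vectors.** If all $a_i=1$, the sublinear phase disappears. A set of size $k\ge1$ approximates $e_1$ with probability at most $(\varepsilon/\sqrt k)^d$. Splitting at $k=d/\ln(n+1)$ bounds the success probability by $(e\varepsilon)^d+2^n(\varepsilon\sqrt{\ln(n+1)/d})^d$. This tends to zero for $n\le(1-\delta)n_{\rm c}$. The dependence between NSN coordinates thus saves an exponential factor at small fixed error.

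## 4 Analysis

We use two elementary facts throughout. First, the density of $a=a_i$ is at most $\sqrt{2/\pi}$. Integrating over $0\le a\le b_+/\mu$ gives, for $b\in\mathbb R$ and $\mu>0$,
$$\mathbb E(ab-\mu a^2)_+\le\sqrt{\tfrac2\pi}\,\frac{b_+^3}{6\mu^2},\qquad \mathbb E(ab-\mu a^2)_+^2\le\sqrt{\tfrac2\pi}\,\frac{b_+^5}{30\mu^3}.\tag{1}$$
A standard normal $h$ satisfies $\mathbb Eh_+^{2k+1}=2^kk!/\sqrt{2\pi}$.

Second, round each coordinate towards zero to a multiple of $\eta$. This maps the $\ell_1$-ball of radius $\rho$ to a subset of itself, which we call its *$\eta$-net*. Every net point is a sum of $\lfloor\rho/\eta\rfloor$ elements of $\{0,\pm\eta e_j\}$, so the net has at most $(3d)^{\rho/\eta}$ points.

### 4.1 The lower bound for NSN subset sums

We first show that a set needs some variance to reach the target. We then show that there are too few sets for the resulting noise to cancel.

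**Lemma 4.1** (Signal needs variance). *For $\lambda>0$, let $W_\lambda=\sum_i(a_ig_{i1}-\lambda a_i^2)_+$. Every $S$ satisfies*
$$X(S)_1\le\lambda V(S)+W_\lambda.$$
*Moreover, $\mathbb EW_\lambda\le n/(3\pi\lambda^2)$ and $\operatorname{Var}W_\lambda\le Cn/\lambda^3$.*

*Proof.* The first inequality holds term by term. For the other two, apply (1) with $b=g_{i1}$ and average over $b$. ∎

**Lemma 4.2** (Counting by variance). *The expected number of sets with $V(S)\le u$ is at most $\exp(2(n^2u)^{1/3})$.*

*Proof.* For $\beta>0$, this expectation is at most
$$e^{\beta u}\,\mathbb E\sum_Se^{-\beta V(S)}=e^{\beta u}\big(1+(1+2\beta)^{-1/2}\big)^n\le e^{\beta u+n/\sqrt\beta}.$$
Take $\beta=(n/u)^{2/3}$. ∎

Let $Y(S)$ consist of the last $q=d-1$ coordinates of $X(S)$.

**Lemma 4.3** (No cancellation). *Let $q\ge1$ and $A,\eta>0$. Put $x=n/q$ and $R=\sqrt q/\eta$. Then*
$$\Pr\big[\exists S:\ V(S)\ge A^2\eta^2,\ \|Y(S)\|_1\le q\eta\big]\le(3e/A)^q+(9x2^x/R)^q.$$

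*Proof.* The $\ell_1$-ball of radius $q\eta$ in $\mathbb R^q$ has volume at most $(2e\eta)^q$. Given the scalars, $Y(S)$ has density at most $(2\pi V(S))^{-q/2}$. It therefore lies in this ball with probability at most $(3\eta/\sqrt{V(S)})^q$.

Set $u=q^3/(8n^2)$. By Lemma 4.2, the sets with $A^2\eta^2\le V(S)\le u$ contribute at most $e^q(3/A)^q$. The sets with $V(S)>u$ contribute at most $2^n(3\eta/\sqrt u)^q\le(9x2^x/R)^q$. ∎

**Proof of Theorem 3.3(a).** By monotonicity, take $n=\lfloor(1-\delta)n^*\rfloor$, which tends to infinity. Fix $b$ with $1<b<(1-\delta)^{-1/2}$ and put
$$u_0=b\sqrt{1-\delta}\cdot\frac23\sqrt{\frac\pi n}\ \ge\ \frac{b\varepsilon^2}{2L}.$$
The inequality uses $n\le(1-\delta)n_{\rm a}$. We exclude three ranges of variance.

*Small variance.* Apply Lemma 4.1 with $\lambda=\sqrt{n/\pi}$. By Chebyshev's inequality, $W_\lambda\le1/3+o(1)$ w.h.p. Every $S$ with $X(S)_1\ge1-\varepsilon$ then has $V(S)\ge(2/3-o(1))/\lambda\ge u_0$.

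*Large variance.* Apply Lemma 4.3 with $\eta=\varepsilon$ and $A=9$. Since $n\le(1-\delta)n_{\rm c}$, we eventually have $x\le(1-\delta/2)\log_2R$. Also $R\to\infty$, so both terms vanish. Hence w.h.p. no set with $V(S)\ge81\varepsilon^2$ approximates $e_1$.

*Intermediate variance.* It remains to treat $u_0\le V(S)\le81\varepsilon^2$. If $\varepsilon\le d^{-1/3}$, then
$$n_{\rm c}\varepsilon^4\le\varepsilon\log_2(\varepsilon^{-5/2})\to0.\tag{2}$$
Thus $u_0/\varepsilon^2\to\infty$ and the range is empty.

Otherwise $L\to\infty$. Given the scalars, the coordinates of $Y(S)$ are independent. Each exceeds $\varepsilon$ in absolute value with probability at least
$$\Pr\big[|h|>\sqrt{2L/b}\big]=e^{-(1/b+o(1))L}.$$
We have $q\varepsilon^2=e^{(1+o(1))L}$ and $(n\varepsilon)^{2/3}\le C\varepsilon^{-2}L^{4/3}$. By Lemma 4.2, the expected number of approximating sets in this range is at most
$$\exp\Big(\varepsilon^{-2}\big[CL^{4/3}-e^{(1-1/b+o(1))L}\big]\Big)\to0.\qquad∎$$

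### 4.2 A matching construction by averaging

Equality in Lemma 4.1 suggests the following rule. A *round* receives $m$ fresh vectors, a target $y$ with $\|y\|_2\le1$, and a parameter $H\ge3$. If $m\|y\|_2<H^2$, it keeps nothing. Otherwise it keeps
$$S=\{i:h_i>\lambda a_i\},\qquad h_i=\frac{\langle g_i,y\rangle}{\|y\|_2},\qquad\lambda=\sqrt{\frac{m}{\pi\|y\|_2}-1}.$$

**Lemma 4.4** (One round). *Let $\|y\|_2\le r\le1$, $t>0$ and $\sigma^2=\frac23\sqrt{\pi r^3/m}$. We can write $y-X(S)=\sqrt{V(S)}\,G+w$, with $G\sim\mathcal N(0,I_d)$, so that the following hold with probability at least $1-7e^{-H}$:*

1. *$V(S)\le\sigma^2\big(1+C\min\{1,(H^2/(mr))^{1/4}\}\big)$.*
2. *$\|w\|_2\le C\sigma\sqrt H$.*
3. *The Euclidean distance from $y-X(S)$ to the cube $t\sqrt{V(S)}\,[-1,1]^d$ is at most $C\sigma(\sqrt H+\sqrt d\,e^{-t^2/4})$.*

*Proof.* The bounds increase with $r$, so assume $r=\|y\|_2>0$; the case $y=0$ is trivial. Put $N=\sqrt{mr}$, so that $\sigma^2\asymp r^2/N$. If $N<H$, then $S$ is empty and $w=y$ satisfies all the claims.

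Suppose $N\ge H$. Then $m/r\ge9$, so $\lambda\asymp N/r$ and $m/\lambda\asymp N$. Direct integration gives
$$\mathbb E\sum_{i\in S}a_ih_i=\frac m\pi\int_0^\infty ae^{-(1+\lambda^2)a^2/2}\,da=r$$
and
$$\mathbb EV(S)\le m\sqrt{\tfrac2\pi}\,\frac{\mathbb Eh_+^3}{3\lambda^3}=\sigma^2\Big(1-\frac{\pi r}m\Big)^{-3/2}\le\sigma^2(1+C/N^2).$$

Both $\lambda a_ih_i\mathbf 1_{i\in S}$ and $\lambda^2a_i^2\mathbf 1_{i\in S}$ lie between $0$ and $h_i^2\mathbf 1\{a_i<h_i/\lambda\}$. Their $k$-th moments are therefore at most $2^kk!/(\pi\lambda)$. By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), both sums over $i$ are within $C\sqrt{NH}$ of their means, except with probability $4e^{-H}$. This proves claim 1 and shows that
$$\Big|r-\sum_{i\in S}a_ih_i\Big|\le C\sigma\sqrt H.$$

The set $S$ is independent of the components of the $g_i$ orthogonal to $y$. The component of $y-X(S)$ orthogonal to $y$ thus equals $\sqrt{V(S)}\,G^\perp$, with $G^\perp$ standard normal on $y^\perp$. Take an auxiliary standard normal $\zeta$ and set $G=G^\perp+\zeta y/r$. Then
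$$w=\Big(r-\sum_{i\in S}a_ih_i-\sqrt{V(S)}\,\zeta\Big)\frac yr .$$
Claim 2 follows, since $|\zeta|\le\sqrt{2H}$ except with probability $2e^{-H}$.

Finally, the distance from $G$ to $[-t,t]^d$ is a $1$-Lipschitz function of $G$. Its second moment is $d\,\mathbb E(|h|-t)_+^2\le de^{-t^2/2}$. By Gaussian concentration, it is at most $\sqrt d\,e^{-t^2/4}+\sqrt{2H}$ except with probability $e^{-H}$. This proves claim 3. ∎

A round may leave a few large coordinates, which we pass to later rounds. To *clip at level $\eta$* means to subtract from the residual its nearest point in $[-\eta,\eta]^d$ and use the remainder as the next target. Each clipping adds at most $\eta$ to the final error.

**Lemma 4.5** (Three rounds). *Let $0<\eta\le\rho\le1$, $\Lambda\ge\ln(3d)$ and $n\ge C\rho^3\Lambda^2/\eta^4$.*

*(i) A one-pass rule $\eta$-approximates any given $y$ with $\|y\|_2\le\rho$, except with probability $21e^{-3\Lambda\rho/\eta}$.*

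*(ii) Except with probability $e^{-\Lambda}$, all $z$ with $\|z\|_1\le\rho$ are $\eta$-approximated.*

*Proof.* Put $\beta=\eta/\rho$, $H=3\Lambda/\beta$ and $t=\sqrt{2\Lambda}$. Run three rounds of $\lfloor n/3\rfloor$ vectors, and clip at level $\eta/4$ after each.

Suppose the current target has norm at most $x\rho$, with $x\le1$. Then $\sigma\le c\,x^{3/4}\eta/\sqrt\Lambda$, where $c$ can be made small by increasing the constant in the hypothesis. By Lemma 4.4, $t\sqrt{V(S)}\le\eta/4$, and the next target has norm at most $\frac14x^{3/4}\beta^{1/2}\rho$.

The three successive remainders thus have norms at most
$$\tfrac14\beta^{1/2}\rho,\qquad\tfrac14\beta^{7/8}\rho,\qquad\tfrac14\beta^{37/32}\rho\le\eta/4 .$$
Adding the three clipping errors proves (i).

For (ii), apply (i) with error $\eta/2$ to every point of the $(\eta/2)$-net. The failure probability is at most $21(3d)^{2/\beta}e^{-6\Lambda/\beta}\le e^{-\Lambda}$. ∎

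**Proof of Theorem 3.3(b).** Lemma A.3 covers the case $n^*=n_{\rm c}$, so assume $n^*=n_{\rm a}$. By (2), we eventually have $\varepsilon>d^{-1/3}$, and hence $L\asymp\ln d$. Fix $\tau>0$ such that
$$\sqrt{1+\tau}\,(1+\delta/2)^{-1/4}<1-2\tau .$$

Let $y$ belong to the $\tau\varepsilon$-net of the unit $\ell_1$-ball. Run one round, and apply Lemma 4.4 with
$$r=1,\qquad m=\lceil(1+\delta/2)n_{\rm a}\rceil,\qquad H=\frac{2\ln(3d)}{\tau\varepsilon},\qquad t^2=2(1+\tau)L .$$
Here $H^2/m\to0$ and $\sigma^2\le\varepsilon^2/(2L\sqrt{1+\delta/2})$. Thus $t\sqrt{V(S)}\le(1-2\tau)\varepsilon$ for large $d$. Clip at level $(1-2\tau)\varepsilon$. Since $\varepsilon\sqrt d\le e^{L/2}$, the remainder has norm at most
$$\rho:=C\big(\sqrt{\varepsilon/\tau}+e^{-\tau L/2}\big)=o(1).$$

Apply Lemma 4.5(i) to this remainder, with $\eta=\tau\varepsilon\le\rho$ and $\Lambda=\ln(3d)/\rho$. This takes
$$C\rho\ln^2(3d)/(\tau\varepsilon)^4=o(n_{\rm a})$$
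further vectors. Rounding to the net, clipping and this last step give total error at most $\tau\varepsilon+(1-2\tau)\varepsilon+\tau\varepsilon=\varepsilon$.

Each net point fails with probability at most $28e^{-H}$, and there are at most $e^{H/2}$ net points. A union bound completes the proof. ∎

### 4.3 The limits of one-pass rules

**Proof of Theorem 3.5(a).** We may assume that the rule inspects every vector. Let $Q$ be the current residual, initially $e_1$, and put $\rho=2\varepsilon\sqrt d$.

When $g_i$ is inspected, let $h_i$ be its component along $Q$, using any direction if $Q=0$. Choose a $(d-2)$-dimensional subspace orthogonal to this direction and to $e_1$. Let $\chi_i$ be the squared norm of the projection of $g_i$ onto it.

Given the past and all scalars, each of the pairs $(h_i,\chi_i)$ and $(g_{i1},\chi_i)$ consists of a standard normal and an independent $\chi^2_{d-2}$ variable. In particular, $\mathbb E\chi_i^{-2}=1/((d-4)(d-6))\le C/d^2$. With $\lambda=1/(12\varepsilon^2)$, define
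$$b_i=\big(2\rho a_i|h_i|-a_i^2\chi_i/2\big)_+,\qquad W=\sum_i\big(a_ig_{i1}-\lambda a_i^2\chi_i/d\big)_+ .$$
By (1), $\mathbb E\sum_ib_i\le Cn\rho^3/d^2$ and $\mathbb EW\le Cn\varepsilon^4$. By Markov's inequality, except with the probability stated in the theorem,
$$\sum_ib_i\le\rho^2/2\qquad\text{and}\qquad W<1/4.\tag{3}$$
We show that (3) rules out success.

For $x\ge0$ and real $s$, we have $(x-s)^2\ge\min\{x,\rho\}^2-2\rho|s|$. Keeping vector $i$ therefore produces a residual $Q'$ with
$$\|Q'\|_2^2\ge(\|Q\|_2-a_ih_i)^2+a_i^2\chi_i\ge\min\{\|Q\|_2^2,\rho^2\}+\tfrac12a_i^2\chi_i-b_i.\tag{4}$$
Success requires a final squared norm of at most $d\varepsilon^2=\rho^2/4$.

Suppose the residual ever has norm at least $\rho$. Summing (4) from the last such time gives a final squared norm of at least $\rho^2/2$, so the rule fails.

Otherwise, sum (4) from the start. A successful final set $S$ satisfies $\sum_{i\in S}a_i^2\chi_i\le\frac32\rho^2=6d\varepsilon^2$. Hence
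$$X(S)_1\le6\lambda\varepsilon^2+W<3/4\le1-\varepsilon,$$
which contradicts success. ∎

**Proof of Theorem 3.5(b).** The first bound is Lemma 4.5(i) with $\rho=1$. The second is smaller only if $r_*=\varepsilon\sqrt{d/\ln d}<1$. In that case, let $J$ be the least integer with $2^{-J}\le r_*$.

For $j=0,\dots,J-1$, run a round on the current residual, with $H_j=d+J-j$ and $m_j=\lceil CH_j^22^j\rceil$. Do not clip. If the residual has norm at most $2^{-j}$, then $\sigma\le c\,2^{-j}/\sqrt{H_j}$. Also $\|G\|_2\le3\sqrt{H_j}$ except with probability $e^{-H_j}$. By claims 1 and 2 of Lemma 4.4, the new residual has norm at most $2^{-j-1}$, except with probability $8e^{-H_j}$.

Finish with a round of $\lceil Cd^22^J\rceil$ vectors and $H=3\ln d$. Now $\sigma\le c\,\varepsilon/\sqrt{\ln d}$, and $\|G\|_\infty\le\sqrt{8\ln d}$ except with probability $2d^{-3}$. The final error is then at most $\varepsilon$.

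The total number of vectors is $O(d^22^J)=O(d^2/r_*)$. The total failure probability is at most $8e^{-d}+9d^{-3}<0.1$. ∎

### 4.4 Proving the bounds for structured pruning

Consider one layer, indexed as layer $1$. Let $K_t\in\mathbb R^{d_1c_1}$ be the slice of the target kernel that reads channel $t$. A filter $j$ in block $t$ has one incoming weight $v_j$ and an outgoing slice $U_j\in\mathbb R^{d_1c_1}$. The vectors $|v_j|U_j$ are independent NSN vectors, and they are independent of the signs of the $v_j$.

As in da Cunha et al. (2023), a blocked subnetwork computes
$$x\mapsto M^+*x_++M^-*(-x)_+,\qquad M^\pm_t=\sum_{\substack{j\text{ kept in block }t\\ \pm v_j>0}}|v_j|U_j.\tag{5}$$

**Proof of Theorem 3.1(a).** By (5), the error of the layer on an input $x$ is at most
$$\|x\|_\infty\,d_1\sum_t\max_\pm\|M_t^\pm\mp K_t\|_\infty .$$
We make this at most $\alpha\|x\|_\infty$, where $\alpha=\varepsilon/(2\ell)$. Except with probability $2c_0e^{-n_1/4}$, each block has at least $n_1/2$ filters of each sign.

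Under the first width bound, apply Corollary A.2 to each block and sign, with error $\alpha/(d_1c_0)$ and $\Lambda=C\Lambda_1$.

Under the second, put $\beta=\alpha/(2d_1)$. Apply Lemma 4.5(ii) to each block, each sign and each $\rho\in\{1/c_0,2/c_0,\dots,1\}$, with $\eta=\beta\rho$ and $\Lambda=C\Lambda_1$. Each application needs at most $Cc_0\Lambda^2/\beta^4$ vectors. Given $K$, let $\rho_t$ be the smallest listed radius with $\rho_t\ge\|K_t\|_1$. Then $\sum_t\rho_t\le2$, so $d_1\sum_t\beta\rho_t\le\alpha$.

In both cases, a union bound shows that the layer works for all kernels, except with probability $\varepsilon/\ell$. The same argument applies to every layer.

Target layers are $1$-Lipschitz in the maximum norm and fix zero. The error $\Delta_i$ after layer $i$ therefore satisfies $\Delta_i\le\Delta_{i-1}+\alpha(1+\Delta_{i-1})$. Hence $\Delta_\ell\le(1+\alpha)^\ell-1\le\varepsilon$. ∎

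**Proof of Theorem 3.1(b).** Take $K_t=e_1/c_0$ for all $t$. This target averages the input channels into one output channel. Suppose a blocked subnetwork has error at most $\varepsilon$.

Fix an output channel and a full kernel window. Use as input the indicator of the positive entries of $M^+-K$ for this output channel, and then the indicator of the negative entries. This shows that the entries of $M^+-K$ belonging to any one output channel have $\ell_1$-norm at most $2\varepsilon$.

Let $Y_t$ consist of the last $q=d_1c_1-1\ge d_1c_1/2$ coordinates of $M_t^+$. It follows that
$$\sum_t\big|(M_t^+)_1-1/c_0\big|\le2\varepsilon,\qquad\sum_t\|Y_t\|_1\le2\varepsilon c_1 .$$
Put $\eta=16\varepsilon/(d_1c_0)$. Call a block *good* if some subset $S$ of its $2n_1$ vectors satisfies
$$X(S)_1\ge\frac1{2c_0}\qquad\text{and}\qquad\|Y(S)\|_1\le q\eta .$$
For $\varepsilon\le1/16$, each condition fails for at most a quarter of the slices $M_t^+$. So at least half the blocks are good. By Markov's inequality, it suffices to show that a block is good with probability at most $1/20$. Let $A=180e$.

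Suppose a witness $S$ has $V(S)<A^2\eta^2$. Lemma 4.1 with $\lambda=1/(4c_0A^2\eta^2)$ then gives $W_\lambda\ge1/(4c_0)$. This has probability at most
$$Cn_1c_0^3\eta^4\le C\,\frac{n_1\varepsilon^4}{c_0d_1^4}\le\frac1{60}.$$

For the other witnesses, use Lemma 4.3. Its first term is at most $1/60$. For small $\varepsilon$ we have $R\ge e^{\Lambda_1/2}$, while $x=2n_1/q\le4c\Lambda_1$. For small $c$ this gives
$$9x2^x/R\le9\cdot4^x/R\le9R^{-1/2}\le9\varepsilon^{1/4}\le1/60 .$$
The three contributions sum to at most $1/20$. ∎

## 5 Limitations and future work

Theorem 3.1(b) concerns one layer and the pruning scheme of da Cunha et al. It does not cover other block masks or the removal of output filters. The factor $\Lambda_1^2$ between our network bounds, and the best dependence on depth, remain open.

The sublinear phase depends on the $\ell_1$ normalisation of the targets. For targets in a cube, counting excludes it. The constant $16\pi/9$ is specific to standard normal weights.

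Theorem 3.5 is not a hardness result for all efficient algorithms. Its simplest open extension is at $\varepsilon=d^{-1/2}$. There, $(1+o(1))d\log_2d$ vectors contain a solution, while one-pass rules need $\Omega(d^2)$. We do not know whether a polynomial-time algorithm can succeed with $d^{2-c}$ vectors.

## Appendix A Technical tools

This appendix proves the upper bounds that use cancellation. Let $\gamma=\mathcal N(0,sI_d)$ have density $\varphi$, and put $B=[-\varepsilon/2,\varepsilon/2]^d$.

### A.1 Growth of the covered set

We use Corollary 16 of Andrieu et al. (2024, arXiv version), specialised through the Gaussian isoperimetric inequality. Suppose a Markov kernel $P$ preserves $\gamma$, and that $\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\le7/8$ whenever $\|x-y\|_2\le1/4$. Then, for $0<v=\gamma(A)\le1/2$,
$$\int_AP(y,A^c)\,d\gamma(y)\ge c\,v\min\big\{1,\sqrt{\ln(1/v)/s}\big\}.\tag{6}$$

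**Lemma A.1.** *Let $\kappa\ge s\ge3d$, and let $A_0$ be compact with $\gamma(A_0)\ge e^{-\kappa}$. Fix scalars $a_1,\dots,a_T\in[1,2]$, and put $A_t=A_{t-1}\cup(A_{t-1}+a_tg_t)$. If $T\ge C\kappa$, then $\gamma(A_T)\ge1-e^{-\kappa}$, except with probability $e^{-cT/\sqrt s}$.*

*Proof.* Fix $a\in[1,2]$. Let $P$ be the Metropolis kernel for $\gamma$ with proposal increment $ag$. By symmetry and Jensen's inequality, its acceptance probability is everywhere at least $\frac12e^{-a^2d/(2s)}\ge\frac14$.

Proposals from points within distance $1/4$ can be coupled to agree with probability at least $7/8$. Using a common uniform variable, a shared proposal accepted from the point of larger density is also accepted from the other. The two moves thus agree with probability at least $1/8$, and (6) applies.

For a set $A$, put $v=\min\{\gamma(A),1-\gamma(A)\}$ and
$$F(x)=\int\mathbf 1_A(y)\mathbf 1_{A^c}(y+x)\min\{\varphi(y),\varphi(y+x)\}\,dy .$$
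Then $0\le F\le v$ and $\gamma(A\cup(A+x))\ge\gamma(A)+F(x)$. Moreover, $\mathbb EF(ag)$ equals the left side of (6). By reversibility, this quantity is unchanged when $A$ and $A^c$ are exchanged.

Consider the log-odds $\omega_t=\ln[\gamma(A_t)/(1-\gamma(A_t))]$. At the next step it increases by at least $\xi_t=F/(2v)\in[0,1/2]$. Since $\ln(1/v)\ge c(1+|\omega_t|)$, inequality (6) gives
$$\mathbb E[\xi_t\mid A_t]\ge c/\psi(\omega_t),\qquad\psi(x)=\max\big\{1,\sqrt{s/(1+|x|)}\big\}.$$

Let $\Psi$ be an antiderivative of $\psi$. On an interval of length $1/2$, the function $\psi$ varies by less than a factor of $2$. Hence $\Psi(\omega_t)$ increases by at least $Z_t=\psi(\omega_t)\xi_t/2$. This variable lies in $[0,\sqrt s]$ and has conditional mean at least an absolute constant $c'>0$. Therefore
$$\mathbb E\big[e^{-Z_t/\sqrt s}\mid\text{past}\big]\le1-\frac{c'}{2\sqrt s}.$$
It follows that $\sum_tZ_t\ge c'T/4$, except with probability $e^{-c'T/(4\sqrt s)}$.

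Finally, $\omega_0\ge-\kappa$ and $\Psi(\kappa)-\Psi(-\kappa)\le2\kappa+4\sqrt{s\kappa}\le6\kappa$. For $T\ge24\kappa/c'$ we obtain $\omega_T\ge\kappa$, as required. ∎

### A.2 Upper bounds by cancellation

**Corollary A.2.** *Let $\varepsilon\le1/2$, $\Lambda\ge\ln(2d/\varepsilon)$ and $n\ge Cd\Lambda$. Except with probability $e^{-\Lambda}$, every $z$ with $\|z\|_1\le1$ is $\varepsilon$-approximated.*

*Proof.* Take $s=3d$, $\kappa=3d\Lambda$ and $A_0=B$. Every $z$ in the ball, including zero, satisfies
$$\gamma(z+B)\ge(\varepsilon/\sqrt{6\pi d})^de^{-1/3}>e^{-\kappa}.$$
At least $n/4$ scalars lie in $[1,2]$, except with probability $e^{-cn}$. Apply Lemma A.1 to those vectors. Except with further probability $e^{-cn/\sqrt d}$, the final set meets every cube $z+B$. This gives the required subsets. ∎

**Lemma A.3.** *In the setting of Theorem 3.3, if $n\ge(1+\delta)n_{\rm c}$, then w.h.p. every $z$ with $\|z\|_1\le1$ is $\varepsilon$-approximated.*

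*Proof.* Write $N=n_{\rm c}$, so that $d=o(N)$. Fix $\theta>0$ small in terms of $\delta$, and put $s=\theta^2N$. W.h.p. there are two disjoint supplies of vectors: $m=\lceil(1+\delta/4)N\rceil$ with scalars in $[\theta,1/\theta]$, and at least $\delta N/8$ with scalars in $[1,2]$. Condition on the scalars.

*Step 1: a set of measure $e^{-2\theta N}$.* Let $S$ be a uniform subset of the first supply, and let $U$ be uniform on $B$. Given the vectors, let $f$ be the density of $U+X(S)$, and let $A_0$ be its support.

For independent copies $S'$ and $U'$, the quantity $\mathbb E\int f^2$ is the density at zero of $U-U'+X(S)-X(S')$. Given $S$ and $S'$, this density is at most
$$\min\big\{\varepsilon^{-d},\ (2\pi\theta^2|S\triangle S'|)^{-d/2}\big\}.$$
For small $\theta$, the binomial tail bound gives $\Pr[|S\triangle S'|\le\theta m]\le2^{-N}$. Hence
$$\mathbb E\int f^2\le2^{-N}\varepsilon^{-d}+(2\pi\theta^3m)^{-d/2}\le2d^{-d/2}.$$
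Also $\mathbb E\|U+X(S)\|_2^2\le d(1+m/\theta^2)=o(s^2)$.

By Markov's inequality, w.h.p. $\int f^2\le e^{\theta N}d^{-d/2}$ and $f$ has mass at least $1/2$ in the Euclidean ball of radius $s$. By Cauchy–Schwarz, $A_0$ has volume at least $\frac14e^{-\theta N}d^{d/2}$ inside this ball. Since $d\ln(s/d)=o(N)$,
$$\gamma(A_0)\ge\tfrac14e^{-\theta N}\Big(\frac d{2\pi s}\Big)^{d/2}e^{-s/2}\ge e^{-2\theta N}.$$

*Step 2: growth.* Apply Lemma A.1 with $\kappa=2\theta N$, using $O(\theta N)$ vectors from the second supply. W.h.p. the resulting set $A$ has $\gamma(A^c)\le e^{-2\theta N}$. Each point of $A$ is within $\varepsilon/2$ of a subset sum.

*Step 3: all targets.* From the unused part of the second supply, form $\lceil4/\theta\rceil$ disjoint groups, each with variance in $[s-4,s]$. Each group has at most $s$ members. This step also takes $O(\theta N)$ vectors, so the supply suffices for small $\theta$.

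Let $Z$ be the sum of one group, and fix $z$ with $\|z\|_1\le1$. Since $d=o(s)$, the density of $z-Z$ is at most $2\varphi(\cdot-z)$. Moreover,
$$\int\frac{\varphi(y-z)^2}{\varphi(y)}\,dy=e^{\|z\|_2^2/s}\le2.$$
Cauchy–Schwarz gives $\Pr[z-Z\notin A]\le3e^{-\theta N}$. By independence, all groups fail for this $z$ with probability $O(e^{-4N})$.

The $(\varepsilon/2)$-net of the unit $\ell_1$-ball has at most $(5/\varepsilon)^d\le2^N$ points. A union bound shows that w.h.p. every net point is within $\varepsilon/2$ of a subset sum, which proves the lemma. ∎
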